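# Reset Storms in Event-Triggered Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the algorithm ET-GP-UCB of Brunzema et al. (2025). It resets its data set when an observation violates a Gaussian process error bound, but waits at least $\underline N$ and at most $\bar N$ steps between resets. We determine how far $\underline N$ can be lowered for the squared exponential kernel on a cube, when the rate of change satisfies $\bar N^2\varepsilon\le1$. This range includes static objectives.

If $\underline N\le(\ln T)^\alpha$ with $\alpha<1$, the expected regret is $T^{1-o(1)}$ for all nondecreasing exploration weights between $6\ln t$ and a fixed power of $\ln T$. The cause is a storm of false alarms, each of which restores the conditions for the next. If $\varepsilon\ge T^{-a}$ with $a<1$, the lower bound also holds with probability tending to one. Conversely, if $\underline N\ge(\ln T)^\alpha$ with $\alpha>1$ and the weights are a sufficiently large power of $\ln T$, the same trigger has expected regret $\tilde O(T/\sqrt{\bar N})$.

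## 1 Introduction

Time-varying Bayesian optimization (TVBO) tracks the maximizer of an unknown objective that changes at a rate $\varepsilon$. Old observations eventually mislead the model, so an algorithm must decide when to drop them. Bogunovic et al. (2016) drop them periodically or discount them. Brunzema et al. (2025) instead compare each observation with an error bound and reset the data set when the bound fails. Their algorithm, ET-GP-UCB, confines the time between resets to a window $[\underline N,\bar N]$. For the squared exponential (SE) kernel, their high-probability regret bound is

$$
R_T=\tilde O\Big(T/\sqrt{\underline N}+T\sqrt{\bar N^3\varepsilon}+T\bar N^3\varepsilon\Big). \tag{1}
$$

The first term charges the algorithm for resetting as early as possible. This looks pessimistic. On a static objective drawn from the prior, the trigger fires at all only with a small prescribed probability. Moreover, the best variant in their experiments uses the widest window, $\underline N=12$ and $\bar N=T$. They ask for a bound that takes the trigger into account.

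We show that such a bound can remove the dependence on $\underline N$, but only if $\underline N$ is at least roughly logarithmic in $T$. The false-alarm guarantee averages over the prior, whereas a reset does not draw a new objective. For some objectives, GP-UCB cannot finish exploring without violating the error bound. It then resets, meets the same objective, and fails again. We call this a *reset storm*. Such objectives are rare, but their probability decays more slowly than every power of $T$.

Our contributions hold on $[0,1]^d$ under $\bar N^2\varepsilon\le1$:

*(i)* For the SE kernel, we prove expected regret $T^{1-o(1)}$ when $\underline N\le(\ln T)^\alpha$ with $\alpha<1$. For constant $\underline N$, the lower bound is $T\exp(-C(\ln\ln T)^{2d+4})$. Both cover the exploration weights of (1) and larger polylogarithmic ones.

*(ii)* For Matérn kernels with $\nu>2$, constant $\underline N$ and the weights of (1), the expected regret is also $T^{1-o(1)}$.

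*(iii)* For the SE kernel and polylogarithmic weights of at least $(\ln T)^{d+3}$, we prove expected regret $\tilde O(T/\sqrt{\bar N})$ once $\underline N\ge\ln T\,(\ln\ln T)^{d+2}$. A small change to the trigger gives this bound for every $\underline N$.

## 2 Problem Setting

An algorithm queries $x_t\in\mathbb X=[0,1]^d$ at times $t=1,\dots,T$.

**Assumption 1.** The observations are $y_t=f_t(x_t)+w_t$. The $w_t\sim\mathcal N(0,\sigma_{\rm n}^2)$ are independent of each other and of the objective, and $\sigma_{\rm n}>0$.

**Assumption 2** (Bogunovic et al., 2016)**.** For independent $g_t\sim\mathcal{GP}(0,k)$,
$$f_1=g_1,\qquad f_t=\sqrt{1-\varepsilon}\,f_{t-1}+\sqrt\varepsilon\,g_t .$$
The kernel is either $k(x,x')=e^{-\|x-x'\|^2/(2\ell^2)}$ or a unit-variance Matérn kernel with $\nu>2$.

The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\max_x f_t(x)-f_t(x_t)$. Let $\mu_t$ and $\sigma_t^2$ be the time-invariant posterior mean and variance given the current data set $\mathcal D_t$.

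**Algorithm 1** (Brunzema et al., 2025)**.** Fix integers $1\le\underline N\le\bar N\le T$. Start with $\mathcal D_1=\emptyset$ and *age* $j_1=1$. At time $t$:

1. Query a measurably chosen maximizer $x_t$ of $\mu_t+\sqrt{\beta_t}\,\sigma_t$ and observe $y_t$.
2. If the trigger fires and $j_t\ge\underline N$, or if $j_t=\bar N$, then *reset*: set $\mathcal D_{t+1}=\{(x_t,y_t)\}$ and $j_{t+1}=1$.
3. Otherwise, add $(x_t,y_t)$ to the data set and set $j_{t+1}=j_t+1$.

The resets divide time into *blocks*, and $M_T$ is the number of resets. ET-GP-UCB has a parameter $\delta_{\rm B}\in(0,1)$, and its trigger fires when

$$
|y_t-\mu_t(x_t)|>\sqrt{\rho_{j_t}}\,\big(\sigma_t(x_t)+\sigma_{\rm n}\big),\qquad \rho_j=2\ln\frac{\pi^2j^2}{3\delta_{\rm B}}. \tag{2}
$$

**Assumption 3.** We have $\bar N^2\varepsilon\le1$. The weights $\beta_t\ge0$ are deterministic and nondecreasing, and $\beta_t\ge6\ln t$ for $\ln T\le t\le T$.

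**Remark 1.** The bound (1) is informative only if $\bar N^3\varepsilon\le1$, and its weights are $(4+4d+o(1))\ln t$. Assumption 3 therefore covers its whole informative range, including $\varepsilon=0$ with $\bar N=T$.

We write $L=\ln T$ and let $T\to\infty$. The parameters $\varepsilon,\underline N,\bar N,\beta_t$ may depend on $T$. Constants $c,C>0$ depend only on quantities held fixed and may change between lines. The notation $\tilde O$ hides powers of $L$.

**Problem Statement.** We ask how small $\underline N$ can be if the regret of ET-GP-UCB is to be governed by $\bar N$ alone.

## 3 Related Work and Background

**Bayesian Optimization.** For $n$ observations $\mathbf y$ with Gram matrix $K$ and kernel vector $\mathbf k(x)$, the posterior is

$$
\mu(x)=\mathbf v(x)^\top\mathbf y,\qquad \sigma^2(x)=1-\mathbf v(x)^\top\mathbf k(x),\qquad \mathbf v(x)=(K+\sigma_{\rm n}^2I)^{-1}\mathbf k(x).
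$$

Srinivas et al. (2010) analyze GP-UCB through the maximum information gain $\gamma_n=\max\frac12\ln\det(I+\sigma_{\rm n}^{-2}K)$ over $n$ inputs. By their Theorem 5, $\gamma_n\le C\ln^{d+1}(n+1)$ for the SE kernel, and $\gamma_n\le Cn^\xi$ with some $\xi<1$ for our Matérn kernels. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space $\mathcal H$.

Wang and Zhang (2023) derive lower bounds for GP-UCB from the exploration that optimism forces, an effect we also use. Takeno and Iwazaki (2026) show that the regret of Thompson sampling can have a polynomial tail. Neither result concerns resets.

**Time-Varying Bayesian Optimization.** For the SE kernel, Bogunovic et al. (2016) obtain average regret $\tilde O(\varepsilon^{1/8})$ with periodic resets and $\tilde O(\varepsilon^{1/6})$ with the time-varying posterior. Mandl and Kekkonen (2026) improve the latter to $\tilde O(\varepsilon^{1/4})$. Corollary 2 reaches this exponent with resets. Bogunovic et al. (2016) and Bardou and Thiran (2025) give lower bounds for all algorithms, which do not distinguish between triggers.

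**Event-Triggered Learning.** Bardou et al. (2024) observe that ET-GP-UCB may fail to fire when the noise level is learned online. We study the opposite failure, with known hyperparameters. Enforcing a minimum time between events is a familiar device in event-triggered control; see Borgers and Heemels (2014) on event separation. We know of no earlier bound on the waiting time that ET-GP-UCB needs.

**Change Detection and Restarts.** The bandit change detectors of Besson et al. (2022) and Komiyama et al. (2024) compare observations with one another. Their false-alarm guarantees hold for each fixed instance, unlike the guarantee for (2). It is known from reliability theory that restarting the same random task can turn light tails into heavy ones (Asmussen et al., 2008). A reset storm is an instance of this principle.

## 4 Regret Lower Bounds for Adaptive Resets

We first state a general theorem and then apply it to specific kernels. Only one property of the trigger is needed.

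**Definition 1.** A trigger, which may depend on the whole observed history, is *capped* if it fires whenever $|y_t-\mu_t(x_t)|>\bar\kappa_{j_t}$. Here $\bar\kappa_j=c_\kappa\sqrt{\ln(j+1)}$ for a fixed $c_\kappa$.

The trigger (2) is capped because $\sigma_t\le1$. It remains capped if its threshold is lowered or further tests are added.

The objectives that cause storms oscillate in a way that a model built from few observations cannot imitate. Fix $\eta=1/200$.

**Definition 2.** A function $h_0\in\mathcal H$ is an *$(N,R)$-trap* if $\|h_0\|_\infty\le1+\eta$ and there are points $z_0,\dots,z_p\in\mathbb X$ with two properties. First, $(-1)^ih_0(z_i)\ge1-\eta$ for all $i$. Second, no linear combination $m$ of $N$ kernel sections $k(\cdot,x)$ with $\|m\|_k^2\le R$ satisfies

$$
(-1)^i\big(m(z_i)-\tfrac12\big)\ge\tfrac14\qquad\text{for all }i. \tag{3}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and run Algorithm 1 with a capped trigger. Choose an amplitude $A=A_T>0$ with*

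$$
\gamma_{\lceil\beta_T/A\rceil}\sqrt{\ln\beta_T}=o(A). \tag{4}
$$

*Let $h_0$ be an $(\underline N,R)$-trap for $R=80(\sigma_{\rm n}^{-2}+\sigma_{\rm n}^{-1})(\underline N+\sqrt{\underline NL}/A)$, and suppose that*

$$
B:=A^2\big(\underline N+\|h_0\|_k^2\big)=o(L).
$$

*Then, for large $T$,*

$$
\mathbb E R_T\ge Te^{-CB}\qquad\text{and}\qquad\mathbb E M_T\ge Te^{-CB}.
$$

*If also $\varepsilon\ge T^{-a}$ for a fixed $a<1$, then $R_T\ge Te^{-CB}$ with probability tending to one.*

**Sketch of proof:** With probability at least $e^{-CB}$, the objective stays near a slightly tilted copy of $Ah_0$. Once the trigger is active, every accepted observation has a capped residual. While GP-UCB explores, these observations move the posterior mean by only $o(A)$ in total. Exploration can end only when the mean reproduces the oscillations of the objective. The mean built from the first $\underline N$ points would then already reproduce them, which a trap excludes. So every block ends during exploration. The full proof is in Appendix B. ∎

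**Corollary 1.** *Under Assumptions 1–3 and for any capped trigger, the conclusions of Theorem 1 hold in the following cases. The exponents $\alpha<1$ and $b$ are fixed.*

| Kernel | Lower threshold | Weights | Bound on $B$ |
|---|---|---|---|
| SE | $\underline N$ constant | $\beta_T\le L^b$ | $C(\ln\ln T)^{2d+4}$ |
| SE | $\underline N\le L^\alpha$ | $\beta_T\le L^b$ | $(\underline N\ln T)^{1/2+o(1)}$ |
| Matérn | $\underline N$ constant | $\beta_T=O(L)$ | $C(\ln T)^{1-c}$ |

*In each case, $\mathbb ER_T=T^{1-o(1)}$.*

For $\varepsilon=0$ and $\bar N=T$, the probability of any false alarm of (2) is at most $\delta_{\rm B}$ (Brunzema et al., 2025, Lemma 3). Nevertheless, the expected number of false alarms is $T^{1-o(1)}$. Under sufficient drift, the objective passes through traps many times, and the same loss occurs on typical runs.

**Remark 2.** Brunzema et al. suggest the smaller weights $\beta_t=0.8\ln(4t)$ for experiments. For these weights, the bounds in expectation still hold if $\bar N\le T^{1/9}$ and $\bar N^2\varepsilon\le1$ (Appendix B.1).

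## 5 A Logarithmic Waiting Time Prevents Storms

Two remedies are available. One is to wait slightly longer than $\ln T$ steps before using the trigger. The other is to use the acquisition function's confidence width in the trigger, which then fires when

$$
|y_t-\mu_t(x_t)|>\sqrt{\beta_t}\,\sigma_t(x_t)+\sqrt{\rho_{j_t}}\,\sigma_{\rm n}. \tag{5}
$$

This trigger is not capped, because $\beta_t$ does not restart with the block. Its first term has average $O(\sqrt{\beta_T\gamma_n/n})$ over a block of length $n$, so it is small at most steps of a long block.

**Theorem 2.** *Let Assumptions 1–3 hold with the SE kernel, and let $\beta_t\ge L^{d+3}$ for all $t$. Use either the trigger (2) with $\underline N\ge L(\ln L)^{d+2}$, or the trigger (5) with any $\underline N$. Then, for large $T$,*

$$
\mathbb E M_T\le\frac{CT}{\bar N}\qquad\text{and}\qquad\mathbb ER_T\le CT\sqrt{\frac{\beta_T\gamma_{\bar N}}{\bar N}}.
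$$

**Sketch of proof:** After the waiting time, the prediction error tends to zero, except with probability $O(T^{-2})$. An alarm then requires an outlier in the noise. The noise is fresh in every block, so on average at most half of the blocks end early. The full proof is in Appendix C. ∎

Such weights arise from those of (1) by choosing the confidence parameter $\delta=e^{-L^{d+3}}$. The two theorems together locate the threshold.

**Corollary 2.** *Under Assumptions 1 and 2, run ET-GP-UCB with the SE kernel, $\beta_t=L^{d+3}$ and $\underline N=\lfloor L^\alpha\rfloor$, where $\alpha>0$.*

*(i) Let $\varepsilon=0$ and $\bar N=T$. Then $\mathbb ER_T=T^{1-o(1)}$ if $\alpha<1$, and $\mathbb ER_T=\tilde O(\sqrt T)$ if $\alpha>1$.*

*(ii) Let $\varepsilon=T^{-a}$ with $0<a<1$, and let $\bar N=\lfloor\varepsilon^{-1/2}\rfloor$. If $\alpha<1$, then $R_T\ge T\varepsilon^{o(1)}$ with probability tending to one. If $\alpha>1$, then $\mathbb ER_T=\tilde O(T\varepsilon^{1/4})$.*

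This follows by substitution into Corollary 1 and Theorem 2. In both settings, Theorem 2 also covers periodic resetting, $\underline N=\bar N$. Thus enabling the trigger too early is polynomially worse than ignoring it.

## 6 Conclusion and Future Work

For the SE kernel, $\bar N^2\varepsilon\le1$ and sufficiently large polylogarithmic weights, ET-GP-UCB needs a waiting time of $(\ln T)^{1+o(1)}$ steps. Above this scale, its regret bound need not depend on $\underline N$. Below it, no analysis can give a polynomial improvement over linear regret.

The results are asymptotic and do not contradict experiments with a few hundred steps. Theorem 2 shows that the trigger does little harm, but not that it improves on periodic resets. It also needs larger weights than Theorem 1. Whether a polylogarithmic waiting time suffices for weights of order $\ln t$ remains open, as does the exact threshold for Matérn kernels.

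## A Standard Facts

Let $\mathcal G_t$ be generated by the entire objective sequence and by $w_1,\dots,w_t$. Then $x_t$ is $\mathcal G_{t-1}$-measurable, and $w_t$ is independent of $\mathcal G_{t-1}$.

**(F1) Misspecified observations.** If $y_i=F(x_i)+e_i+\tilde w_i$ with $F\in\mathcal H$, then
$$|\mu(x)-F(x)|\le\sigma(x)\big(\|F\|_k+\|\mathbf e\|_2/\sigma_{\rm n}\big)+|\mathbf v(x)^\top\tilde{\mathbf w}|.$$
This follows from Cauchy–Schwarz and the identity
$$\sigma^2(x)=\Big\|k(\cdot,x)-\sum_i v_i(x)k(\cdot,x_i)\Big\|_k^2+\sigma_{\rm n}^2\|\mathbf v(x)\|_2^2 .$$
Bogunovic and Krause (2021) treat misspecification in this way.

**(F2) Self-normalized bound** (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Suppose the inputs are predictable and the $\tilde w_i$ are conditionally $\sigma_{\rm n}$-sub-Gaussian. With probability at least $1-\delta$, for every $n$ and $x$, the posterior from the first $n$ inputs satisfies
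$$|\mathbf v(x)^\top\tilde{\mathbf w}|\le\sigma(x)\sqrt{2\gamma_n+2\ln(1/\delta)}.$$

**(F3) Variances.** Any $n$ steps of one block satisfy $\sum_t\sigma_t^2(x_t)\le C\gamma_n$. This follows from Srinivas et al. (2010, Lemmas 5.3 and 5.4), since additional data only reduce variances. Also, $n$ observations always leave $\sigma^2(x)\ge\sigma_{\rm n}^2/(n+\sigma_{\rm n}^2)$.

**(F4) Gaussian shifts** (van der Vaart and van Zanten, 2008, Lemma 5.2). Let $X$ be a centered Gaussian element of a separable Banach space, $S$ a symmetric Borel set, and $\theta$ an element of Cameron–Martin norm $\|\theta\|$. Then
$$\mathbb P(X-\theta\in S)\ge e^{-\|\theta\|^2/2}\,\mathbb P(X\in S).$$

**(F5) SE expansion.** For multi-indices $\mathbf n$, put
$$\phi_{\mathbf n}(x)=e^{-\|x\|^2/(2\ell^2)}\frac{x^{\mathbf n}}{\ell^{|\mathbf n|}\sqrt{\mathbf n!}}.$$
Expanding the exponential gives $k(x,x')=\sum_{\mathbf n}\phi_{\mathbf n}(x)\phi_{\mathbf n}(x')$. Hence $\|\sum c_{\mathbf n}\phi_{\mathbf n}\|_k^2\le\sum c_{\mathbf n}^2$, and independent standard normal coefficients give a sample of $\mathcal{GP}(0,k)$.

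## B Proof of Theorem 1 and Corollary 1

### B.1 Proof of Theorem 1

Let $z$ maximize $h_0$, and set $h=h_0+\eta k(\cdot,z)$ and $F=Ah$. Write $h^*$ and $F^*$ for their maxima. Since $0\le k\le1$,

$$
h_0\le h\le h_0+\eta,\qquad h^*\le1+2\eta,\qquad h^*-h(x)\ge\eta\big(1-k(x,z)\big),\qquad\|F\|_k^2\le2B. \tag{6}
$$

Put $\bar\gamma=\gamma_{\lceil\beta_T/A\rceil}$. Condition (4) implies $A\to\infty$, $\bar\gamma=o(A)$ and $\ln\beta_T=o(A^2)$. In particular, $\beta_T\le e^B$ and $\underline N\le B\le L$ for large $T$. Set
$$t_0=\lceil e^{C_2B}\rceil=T^{o(1)},$$
where $C_2\ge1$ is a large constant chosen below.

A *window* is an interval $I=\{s,\dots,s+W-1\}\subset\{1,\dots,T\}$ with $W\ge8$ and $W\varepsilon\le16$. With $C_0=1+20\,\mathbb E\|g_1\|_\infty$, define
$$\mathcal T_I=\{\|f_t-F\|_\infty\le C_0\text{ for all }t\in I\}.$$

**Lemma 1.** *Suppose $f_s=\bar f+\sqrt\vartheta\,g$, where $\bar f$ is fixed, $\|\bar f\|_\infty\le1$, $\vartheta\in[\frac12,1]$, and $g\sim\mathcal{GP}(0,k)$ is independent of later innovations. Then $\mathbb P(\mathcal T_I)\ge\frac12e^{-18B}$.*

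**Proof:** Put $\chi=\sqrt{1-\varepsilon}$, $Z_t=f_t-\chi^{t-s}\bar f$ and $S_t=\sqrt\vartheta g+\sqrt\varepsilon\sum_{s<i\le t}g_i$. Summation by parts gives
$$Z_t=S_t-(1-\chi)\sum_{s\le i<t}\chi^{t-1-i}S_i,$$
so $\max_I\|Z_t\|_\infty\le2\max_I\|S_t\|_\infty$. The submartingale $\|S_t\|_\infty$ has mean at most $5\,\mathbb E\|g_1\|_\infty$. By Doob's inequality, the symmetric event $\max_I\|Z_t\|_\infty\le C_0-1$ has probability at least $\frac12$.

Now subtract $F/\sqrt\vartheta$ from $g$ and, if $\varepsilon>0$, subtract $(1-\chi)F/\sqrt\varepsilon$ from each later innovation in $I$. This subtracts $F$ from every $Z_t$. Since $1-\chi\le\varepsilon$, the shift has squared norm at most $(2+W\varepsilon)\|F\|_k^2\le36B$. Apply (F4). ∎

We will also force individual alarms. A capped trigger fires if $w_t$ has the sign of $f_t(x_t)-\mu_t(x_t)$ and $\bar\kappa_{j_t}<|w_t|\le\bar\kappa_{j_t}+1$. Therefore

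$$
\mathbb P\big(\text{the trigger fires and }|w_t|\le\bar\kappa_{j_t}+1\,\big|\,\mathcal G_{t-1}\big)\ge(j_t+1)^{-C}. \tag{7}
$$

**Lemma 2** (One reset can start a storm)**.** *Let $I$ be a window on which*

$$
\beta_t\ge6\ln(t_0+t-s). \tag{8}
$$

*Suppose that $\mathcal T_I$ holds and that a reset occurs at a stopping time $t'\in[s,\,s+W/4-\underline N]$. Given $\mathcal G_{t'}$, with probability at least $e^{-CB}$, both the number of resets in $I$ and the regret in $I$ are at least $W/(8\beta_T)$.*

**Proof:** By (8), $\beta_t\ge6C_2B\ge A^2\underline N$ on $I$.

*Step 1: the noise.* The step $t^\circ=t'+\underline N$ has age $\underline N$, and $\bar\kappa_{\underline N}+1\le A$ because $\underline N\le\beta_T$. By (7), with probability at least $e^{-CB}$ there is a reset at $t^\circ$ with $|w_{t^\circ}|\le A$. Condition on $\mathcal G_{t^\circ}$ and assume this event.

Put $\tilde w_t=w_t\mathbf 1\{t>t^\circ\}$. The following hold together with conditional probability $1-o(1)$.

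- **(a)** For every $u\in I$ with $u\ge t^\circ$, the bound (F2) holds for the observations starting at time $u$, with $\delta=(t_0+u-s)^{-2}$.
- **(b)** Every $\underline N$ consecutive steps satisfy $\sum|\tilde w_i|\le3\sigma_{\rm n}\sqrt{\underline NL}$.
- **(c)** At most $W/(4\beta_T)$ steps of $I$ have $|\tilde w_t|>A$.

Indeed, (a) fails with probability at most $1/(t_0-1)$. A union bound over starting times and signs bounds the failure probability of (b) by $T2^{\underline N}e^{-9L/2}$. Markov's inequality bounds that of (c) by $4\beta_Te^{-A^2/(2\sigma_{\rm n}^2)}$. The rest of the proof is deterministic.

*Step 2: consequences of optimism.* Write $\omega_t(x)=\sqrt{\beta_t}\sigma_t(x)$ and $\omega_t=\omega_t(x_t)$. Consider $t\in I$ with $t>t^\circ$ and $j_t\le\beta_t/A$. Its data set consists of the last $j_t$ observations, all from time $t^\circ$ onward. By (F1), (a) and (8),

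$$
\frac{|\mu_t(x)-F(x)|}{\sigma_t(x)}\le\sqrt{2B}+\frac{A+C_0\sqrt{j_t}}{\sigma_{\rm n}}+\sqrt{2\gamma_{j_t}}+\sqrt{2\beta_t/3}.
$$

For large $C_2$, we have $\sqrt{2B}+A/\sigma_{\rm n}\le\sqrt{\beta_t}/20$. The terms involving $j_t$ are $o(\sqrt{\beta_t})$, since $\gamma_j\le j/(2\sigma_{\rm n}^2)$. As $\sqrt{2/3}<0.82$, it follows that $|\mu_t(x)-F(x)|\le0.9\,\omega_t(x)$.

The choice of $x_t$ now gives
$$F(x)+0.1\,\omega_t(x)\le\mu_t(x)+\omega_t(x)\le F^*+2\omega_t .$$
Consequently,

$$
\omega_t(x)\le10\big(F^*-F(x)\big)+20\omega_t, \tag{9}
$$

$$
10F(x)-9F^*-18\omega_t\le\mu_t(x)\le\tfrac12\big(F(x)+F^*\big)+\omega_t. \tag{10}
$$

The left side of (10) follows from (9). The right side is the average of $\mu_t(x)\le F(x)+\omega_t(x)$ and $\mu_t(x)\le F^*+2\omega_t-\omega_t(x)$.

*Step 3: exploration never ends.* Consider the block following a reset at $u\ge t^\circ$, and let $t_*=u+\underline N$. We show by induction that each of its steps $t\in I$ with $t\ge t_*$ satisfies

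$$
j_t\le\beta_t/A\qquad\text{and}\qquad\omega_t>\eta A. \tag{11}
$$

Assume (11) at all steps $i$ with $t_*\le i<t$. There are at most $\beta_T/A$ of them, and each has $\sigma_i^2(x_i)>\eta^2A^2/\beta_t$. By (F3),
$$j_t=\underline N+(t-t_*)\le(1+C\bar\gamma)\beta_t/A^2\le\beta_t/A .$$
This proves the first claim, so Step 2 applies at $t$.

At each earlier step $i$, (9) and (11) give $\sup_x\sigma_i(x)\le C\sigma_i(x_i)$. The trigger was active at $i$ and did not fire. With $k_i$ denoting the posterior covariance, the one-step update therefore satisfies

$$
|\mu_{i+1}(x)-\mu_i(x)|=\frac{|k_i(x,x_i)|\,|y_i-\mu_i(x_i)|}{\sigma_i^2(x_i)+\sigma_{\rm n}^2}\le C\sigma_i^2(x_i)\sqrt{\ln\beta_T}.
$$

Summing and using (F3) and (4),
$$\|\mu_t-\mu_{t_*}\|_\infty\le C\bar\gamma\sqrt{\ln\beta_T}\le\eta A .$$

Suppose now that $\omega_t\le\eta A$. By (10), the function $m=\mu_{t_*}/A$ obeys
$$10h-9h^*-19\eta\le m\le\tfrac12(h+h^*)+2\eta .$$
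With (6), this gives $m(z_i)\ge1-47\eta$ for even $i$, $m(z_i)\le4\eta$ for odd $i$, and $\|m\|_\infty\le20$. Hence $m$ satisfies (3).

On the other hand, $\mu_{t_*}=\sum c_ik(\cdot,x_i)$ has $\underline N$ terms, and $\sigma_{\rm n}^2c_i=y_i-\mu_{t_*}(x_i)$. Using (b),

$$
\|\mu_{t_*}\|_k^2=\sum_ic_i\mu_{t_*}(x_i)\le\frac{\|\mu_{t_*}\|_\infty}{\sigma_{\rm n}^2}\sum_i|y_i|\le\frac{20A}{\sigma_{\rm n}^2}\big(4\underline NA+3\sigma_{\rm n}\sqrt{\underline NL}\big).
$$

Thus $\|m\|_k^2\le R$, which contradicts Definition 2. This proves (11).

All ages in $I$ after $t^\circ$ are therefore at most $\beta_T$. At least $W/2$ steps of $I$ follow $t^\circ$, so there are at least $W/(2\beta_T)$ resets in $[t^\circ,s+W-2]$.

*Step 4: resets cost regret.* Take one of these resets, at time $u$, with $|w_u|\le A$. We claim that $r_u+r_{u+1}\ge1$.

Otherwise, $F^*-F(x)\le1+2C_0$ for both $x=x_u$ and $x=x_{u+1}$. By (6), both points have $k(x,z)=1-o(1)$, so $k(x_u,x_{u+1})=1-o(1)$. After the reset,
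$$\sigma_{u+1}^2(x)=1-\frac{k(x,x_u)^2}{1+\sigma_{\rm n}^2},\qquad\|\mu_{u+1}\|_\infty\le|y_u|\le4A .$$
Some corner $x'$ of the cube has $\|x'-x_u\|\ge\frac12$. It satisfies $\sigma_{u+1}(x')-\sigma_{u+1}(x_{u+1})\ge c$, where $c$ does not depend on $C_2$. For large $C_2$, we have $c\sqrt{\beta_{u+1}}>8A$. Then $x'$ has a larger acquisition value than $x_{u+1}$, a contradiction.

By (c), the claim applies to at least $W/(4\beta_T)$ resets. Each step is counted at most twice, which proves the lemma. ∎

We now prove the theorem. Since $t_0\ge\beta_T\ge L$, Assumption 3 implies (8) on every window with $s\ge t_0$.

**Case $\bar N\le T/32$.** Take $W=8\bar N$. The interval $(T/2,T]$ contains at least $T/(4W)$ disjoint windows. Each has a reset within its first $\bar N$ steps. By Lemma 1 with $\bar f=0$ and $\vartheta=1$, and by Lemma 2, each window contributes at least $e^{-CB}W/(8\beta_T)$ to both expectations. Sum over the windows and use $\beta_T\le e^B$.

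This case also proves Remark 2. There, $t_0+t-s\le9T^{1/9}$ for large $T$, so $\beta_t=0.8\ln(4t)$ satisfies (8) on these windows.

**Case $\bar N>T/32$.** Here $\varepsilon\le1024/T^2$, so $I=\{t_0,\dots,T\}$ is a window with $W\ge T/2$. Let $t'$ be its first step of age at least $\underline N$. Then $t'<t_0+\underline N\le2t_0$. By (7), a reset occurs at $t'$ with conditional probability at least $(2t_0+1)^{-C}\ge e^{-C'B}$. Lemmas 1 and 2 again give both bounds.

**High probability.** Let $\varepsilon\ge T^{-a}$ and $W=8\lceil1/\varepsilon\rceil\ge8\bar N$. Place $J\ge cT\varepsilon/L$ disjoint pieces in $(T/2,T]$. Each consists of $\lceil L/\varepsilon\rceil$ steps followed by a window of length $W$.

Condition on the objectives and noise up to the time $u$ just before a piece. If $\|f_u\|_\infty\le\sqrt T$, Lemma 1 applies with $\bar f=(1-\varepsilon)^{(s-u)/2}f_u$ and $\vartheta=1-(1-\varepsilon)^{s-u}$. Call the piece successful if its regret is at least $W/(8\beta_T)$ or if $\|f_u\|_\infty>\sqrt T$. By Lemmas 1 and 2, its conditional success probability is at least $e^{-CB}$.

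The number of successes thus dominates a binomial variable with mean $Je^{-CB}\ge T^{1-a-o(1)}$. With probability tending to one, it exceeds half of this mean. By Gaussian concentration, $\max_u\|f_u\|_\infty\le\sqrt T$ with probability tending to one as well. On both events,
$$R_T\ge\frac{JWe^{-CB}}{16\beta_T}\ge Te^{-C'B},$$
because $L\le\beta_T\le e^B$. ∎

### B.2 Proof of Corollary 1

#### B.2.1 Squared Exponential Kernel

Take $A=(\ln L)^{d+2}$. Since $\beta_T\le L^b$, the left side of (4) is $O((\ln L)^{d+3/2})$, so (4) holds.

By the Weierstrass theorem, fix a polynomial $P$ with $|P(x)e^{-\|x\|^2/(2\ell^2)}-1|\le\eta$ on $\mathbb X$. Let $Q_p$ be the Chebyshev polynomial of degree $p\ge1$, and let $x^{(1)}$ be the first coordinate of $x$. Set

$$
h_0(x)=Q_p(2x^{(1)}-1)\,P(x)\,e^{-\|x\|^2/(2\ell^2)},\qquad z_i=(\zeta_i,0,\dots,0),\qquad\zeta_i=\frac{1+\cos(i\pi/p)}2.
$$

Then $\|h_0\|_\infty\le1+\eta$ and $(-1)^ih_0(z_i)\ge1-\eta$. The coefficients of $Q_p(2\zeta-1)$ alternate in sign, so their absolute values sum to $|Q_p(-3)|\le6^p$. By (F5),

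$$
\|h_0\|_k^2\le C^p\,p!. \tag{12}
$$

Let $m$ be a combination of $\underline N$ kernel sections that satisfies (3), and put $G(\zeta)=m(\zeta,0,\dots,0)-\frac12$.

**Constant $\underline N$.** The function $G$ has at least $p$ zeros, so $G'$ has at least $p-1$. Also, $e^{\zeta^2/(2\ell^2)}G'(\zeta)$ is a nonzero sum of at most $\underline N$ terms of the form $(a_i+b_i\zeta)e^{\lambda_i\zeta}$. Such a sum has at most $2\underline N-1$ real zeros. To see this, divide by one exponential, differentiate twice, and use Rolle's theorem and induction.

For $p=2\underline N+1$, no such $m$ exists. Hence $h_0$ is a trap for every $R$, and $B=O(A^2)$.

**Growing $\underline N$.** In the divided difference
$$\sum_{i=0}^p\frac{G(\zeta_i)}{\prod_{j\ne i}(\zeta_i-\zeta_j)},$$
every term is at least $\frac14$. Thus $G^{(p)}\ge p!/4$ somewhere. The reproducing property gives
$$|G^{(p)}|^2\le\|m\|_k^2\,(2p-1)!!\,\ell^{-2p}\le\|m\|_k^2\,2^pp!\,\ell^{-2p}.$$
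Therefore $\|m\|_k^2\ge p!(\ell^2/2)^p/16$.

Choose the least $p$ for which this quantity exceeds $R$. Then $h_0$ is an $(\underline N,R)$-trap. Since $R\to\infty$, minimality gives $p=o(\ln R)$ and $p!\le C^pR$. By (12), $\|h_0\|_k^2\le R^{1+o(1)}$. Finally, $R\le C\sqrt{\underline NL}$, so
$$B\le(\underline NL)^{1/2+o(1)}=o(L).$$

#### B.2.2 Matérn Kernel

Take $A=L^\theta$ with $\xi/(1+\xi)<\theta<\frac12$. Then (4) holds because $(1-\theta)\xi<\theta$, and $R\asymp L^{1/2-\theta}$.

Fix an integer $p>\nu$ and $\psi\in C_c^\infty(\mathbb R^d)$ with $|\psi|\le1$ and $\psi(i,0,\dots,0)=(-1)^i$ for $0\le i\le p$. For $\Delta\le1/p$, put $h_0=\psi(\cdot/\Delta)$ and $z_i=(i\Delta,0,\dots,0)$. The spectral density of $k$ satisfies $S(q)\asymp(1+\|q\|^2)^{-\nu-d/2}$. Rescaling the Fourier transform of $\psi$ therefore gives $\|h_0\|_k^2\le C\Delta^{-2\nu}$.

If $m$ satisfies (3), Cauchy–Schwarz gives

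$$
\frac1{16}\le\Big|\sum_{i=0}^p(-1)^i\binom pi m(z_i)\Big|^2\le\|m\|_k^2\int\big|2\sin(\Delta q^{(1)}/2)\big|^{2p}S(q)\,dq\le C\|m\|_k^2\Delta^{2\nu}.
$$

With $\Delta=cR^{-1/(2\nu)}$ and $c$ small, $h_0$ is a trap and $\|h_0\|_k^2\le CR$. Hence $B=O(L^{1/2+\theta})$. ∎

In all three cases $B=o(L)$. Since also $\mathbb ER_T\le2T\,\mathbb E\|g_1\|_\infty$, we obtain $\mathbb ER_T=T^{1-o(1)}$.

## C Proof of Theorem 2

Put $\Gamma_j=\ln^{d+1}(j+1)$. There is an event $\mathcal E$ of probability at least $1-CT^{-2}$ on which the following hold for all $s,t,j\le T$.

- **(E1)** $\|f_t\|_\infty\le C\sqrt L$ and $\|f_t-f_s\|_\infty\le C\sqrt{|t-s|\varepsilon L}$.
- **(E2)** Some $F_{t,j}\in\mathcal H$ satisfies $\|f_t-F_{t,j}\|_\infty\le C\sqrt L/j$ and $\|F_{t,j}\|_k^2\le C(L+\Gamma_j)$.
- **(E3)** The bound (F2) holds with $\delta=T^{-3}$ for the observations starting at time $s$.

For (E1), note that $f_t-f_s\sim\mathcal{GP}(0,\vartheta k)$ with $\vartheta\le2|t-s|\varepsilon$, and use Gaussian concentration of the supremum.

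For (E2), truncate (F5) at degree $\ln j$. Since $\sum e^{|\mathbf n|}\|\phi_{\mathbf n}\|_\infty<\infty$, the omitted functions have total supremum norm at most $C/j$. Gaussian concentration then bounds the remainder. The squared norm of the truncation is at most a $\chi^2$ variable with at most $(1+\ln j)^d$ degrees of freedom. A union bound over $t$ and $j$ gives (E2).

**Confidence bounds.** Work on $\mathcal E$ at a step $t$ of age $j\le\bar N$. Apply (F1) with $F=F_{t,j}$ and $e_i=f_i(x_i)-F(x_i)$. The data come from the last $j$ steps, so
$$\|\mathbf e\|_2\le C(j\sqrt\varepsilon+1)\sqrt L\le C\sqrt L .$$
By (F3), the error $\|f_t-F\|_\infty$ is at most $C\sqrt L\,\sigma_t(x)$. Hence, for all $x$,

$$
|\mu_t(x)-f_t(x)|\le C\sqrt{L+\Gamma_j}\,\sigma_t(x)\le\tfrac12\sqrt{\beta_t}\,\sigma_t(x). \tag{13}
$$

The choice of $x_t$ gives $f_t(x)+\frac12\sqrt{\beta_t}\sigma_t(x)\le f_t(x_t)+\frac32\sqrt{\beta_t}\sigma_t(x_t)$. With (E1), this yields

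$$
r_t\le\tfrac32\sqrt{\beta_t}\,\sigma_t(x_t),\qquad\sup_x\sigma_t(x)\le3\sigma_t(x_t)+C\sqrt{L/\beta_t}. \tag{14}
$$

**Alarms require outliers.** The quantity $\sup_x\sigma_t(x)$ does not increase within a block. Square the second inequality of (14) and average over the first $j$ steps of the block. By (F3),
$$\sup_x\sigma_t^2(x)\le C\big(\Gamma_j/j+L^{-d-2}\big).$$
Together with (13), and uniformly for $L(\ln L)^{d+2}\le j\le T$,
$$\|\mu_t-f_t\|_\infty^2\le C(L+\Gamma_j)\big(\Gamma_j/j+L^{-d-2}\big)=o(1).$$

Since $\rho_j\ge4\ln j$, a reset caused by (2) therefore requires $|w_t|>\sigma_{\rm n}\sqrt{3\ln j}$. The probabilities of these outliers sum to at most $\sum_{j\ge\underline N}j^{-3/2}\le\frac12$.

For the trigger (5), inequality (13) shows directly that an alarm requires $|w_t|>\sigma_{\rm n}\sqrt{\rho_j}$. These probabilities sum to at most $\sum_{j\ge1}e^{-\rho_j/2}=\delta_{\rm B}/2\le\frac12$.

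**Counting blocks.** Let $M\ge M_T$ be the number of blocks, and let $M'$ be the number that contain an outlier. Whether a block starts at time $t$ is independent of $w_t,w_{t+1},\dots$. Hence $\mathbb EM'\le\frac12\mathbb EM$.

On $\mathcal E$, every block except the last either has length $\bar N$ or contains an outlier. Thus
$$\mathbb EM\le1+T/\bar N+\tfrac12\mathbb EM+T\,\mathbb P(\mathcal E^c),$$
which gives $\mathbb EM\le CT/\bar N$.

**Regret.** On $\mathcal E$, (14), (F3) and Cauchy–Schwarz give $R_T\le C\sqrt{\beta_T\gamma_{\bar N}TM}$. The complement of $\mathcal E$ contributes at most
$$2T\big(\mathbb E\|g_1\|_\infty^2\big)^{1/2}\,\mathbb P(\mathcal E^c)^{1/2}\le C$$
to the expectation. Jensen's inequality and the bound on $\mathbb EM$ complete the proof. ∎
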